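# Exact Counting at the Minimum of the Training Loss in ReLU RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-cell ReLU RNN counts brackets exactly if and only if its weights meet three Counter Indicator Conditions (CICs), two of which are equations. Experiments have suggested that standard training objectives, with or without weight decay, have their minima elsewhere. We ask which training sets put the minimum exactly on the CICs. We define a Data Indicator Condition on the training strings and prove that, when it holds, cross-entropy and squared error with small positive weight decay each have a unique global minimiser, which is an exact counter. When it fails strictly, no minimiser is an exact counter. Training on all Dyck-1 strings of an even length n gives an exact counter if and only if n ≥ 6, for a range of weight decay independent of n. Five strings therefore suffice. The condition also holds with high probability for random samples whose size does not grow with n. It fails for long semi-Dyck-1 strings, although these form the language that the counter accepts.

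## 1 Introduction

Bracket counting is a basic test of whether a Recurrent Neural Network (RNN) has learned a rule or an approximation to it. El-Naggar et al. [2023] made this test exact for one Rectified Linear Unit (ReLU) cell. The cell accepts the semi-Dyck-1 language precisely when its recurrent weight is 1, an opening bracket adds a positive amount, and a closing bracket subtracts the same amount. These are their Counter Indicator Conditions (CICs). None of their trained networks met the CICs, and their plots showed lower losses at nearby incorrect weights.

This seems unavoidable at first. A finite training set is classified correctly by an open set of weights, the CICs have codimension two, and weight decay pulls the recurrent weight below 1. However, an exact counter lands on the kink of the ReLU whenever its count returns to zero. The loss is therefore not differentiable on the CICs, and it can have a sharp valley there. Whether it does depends on the data.

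In this paper, we look for a condition on training sets that plays the role the CICs play for weights. Our contributions are:

- A Data Indicator Condition (DIC) which, apart from a boundary case, decides whether the global minimiser satisfies the CICs under small weight decay (Theorem 7).
- A complete answer for the Dyck-1 strings of each length, with a bound on the weight decay that is uniform in the length (Theorem 12).
- Positive results for random samples and mixed lengths, and a negative result for semi-Dyck-1 data (Corollary 16 and Proposition 17).

## 2 Related Work

Weiss et al. [2018] show that LSTMs and ReLU RNNs can represent counters, and observe that trained networks eventually miscount. El-Naggar et al. [2023] attribute such failures to a mismatch between the loss and the CICs. Lan et al. [2024] extend this finding to LSTMs with L1 and L2 regularisation. Abudy et al. [2025] report that perfect networks for several languages, including Dyck-1, are not local minima of such objectives. The last two studies are empirical, use next-token probabilities as targets, and recommend a description-length objective instead. We do not dispute their measurements. We show that, for the acceptance task, an ordinary L2 objective can have the perfect network as its only global minimiser. We know of no earlier result of this kind for a counting RNN.

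Exact extrapolation has been proved in other settings. Nerem et al. [2025] obtain the Bellman–Ford algorithm in graph networks from a sparsity penalty. Back de Luca et al. [2025] obtain exact binary arithmetic from ensembles of infinitely wide networks.

For linear and homogeneous models, weakly regularised minimisers approach maximum-margin solutions [Rosset et al., 2003, Wei et al., 2019]. Our Lemma 9 adapts this idea. Such a limit is not enough here, because every nonzero deviation from the CICs changes the language.

We use several other established ideas. Laurent and von Brecht [2018] emphasise non-differentiable minima of ReLU networks. Sharp minima are known to give finite convergence [Burke and Ferris, 1993] and exact recovery from samples [Shapiro and Homem-de-Mello, 2000]. The symmetry in Appendix A.2 is a discrete form of the re-rooting invariance of random trees [Aldous, 1991].

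## 3 Formalising When Training Selects a Counter

### 3.1 Strings, Networks and the Objective

**Definition 1** (Depth). For a string $x_1\cdots x_n$ over $\{\langle,\rangle\}$, let $\chi_t=1$ if $x_t=\langle$ and $\chi_t=-1$ otherwise. Its *depths* are $d_0=0$ and $d_t=\max(0,d_{t-1}+\chi_t)$. A position $t\ge1$ with $d_t=0$ is a *return* if $d_{t-1}=1$, and *surplus* if $d_{t-1}=0$. The string is *semi-Dyck-1* if $d_n=0$, and *Dyck-1* if it also has no surplus position. We write

$$N_k=\#\{t\ge1:d_t=k\},\qquad A=\sum_{t=1}^n d_t,\qquad M=\sum_{t=1}^n2^{-d_t}.$$

**Definition 2** (Network). A *network* is a vector $\theta=(W_1,W_2,W_b,U,w,c)\in\mathbb R^6$. With one-hot inputs, its increments are $a=W_1+W_b$ and $b=W_2+W_b$. It starts from $h_0=0$ and computes $h_t=\max(0,Uh_{t-1}+a)$ on $\langle$ and $h_t=\max(0,Uh_{t-1}+b)$ on $\rangle$. Its output is $\sigma(z_t)$, where $z_t=wh_t+c$ and $\sigma$ is the logistic sigmoid. It is *Counting* if it satisfies the CICs: $a=-b$, $a>0$ and $U=1$.

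As in El-Naggar et al. [2023], the target is 0 when $d_t=0$ and 1 otherwise. We omit their other output, whose target is constant.

**Definition 3** (Objective). A *dataset* is a finitely supported distribution on nonempty strings, with expectation $\mathbb E$. Let $\ell(z)=\log(1+e^z)$ for cross-entropy and $\ell(z)=\sigma(z)^2$ for squared error. Put $\ell_t=\ell(z_t)$ if $d_t=0$, and $\ell_t=\ell(-z_t)$ otherwise. For $\lambda>0$, the objective is

$$J(\theta)=\mathbb E\sum_t\ell_t+\lambda\,(W_1^2+W_2^2+W_b^2+U^2+w^2).$$

The output bias is not penalised, and *minimiser* always means global minimiser. Averaging over positions instead of summing only reweights the strings and rescales $\lambda$.

Both functions $\ell$ are positive and increasing, and are strictly convex on $z\le0$. With $\nu=1$ for cross-entropy and $\nu=2$ for squared error, $\ell(z)\sim e^{\nu z}$ and $\ell'(z)\sim\nu e^{\nu z}$ as $z\to-\infty$. All our results hold for both losses.

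We put $s=w(a-b)/2$. When $a>b$, we also put

$$\delta=\frac{a+b}{a-b},\qquad \epsilon=U-1.$$

Such a network is Counting exactly when $\delta=\epsilon=0$, and then $z_t=sd_t+c$.

We first show why loss plots with a fixed output layer can mislead.

**Proposition 4.** *Take a dataset of Dyck-1 strings in which depth 2 occurs, and a Counting network with $w>0$ and $c=-s/2$. A small increase of $a$ alone strictly decreases $\mathbb E\sum_t\ell_t$.*

*Proof.* As $a$ increases, $h_t$ grows at the rate $o_t$, the number of opening brackets so far. In the derivative of the loss, a return $t$ contributes $w\ell'(-s/2)o_t$. Position $t-1$ has depth 1 and $o_{t-1}=o_t$, so it contributes the opposite amount. All remaining positions contribute negatively, and there is at least one. □

With unit increments and a unit output weight, the bias $-0.5$ used by El-Naggar et al. [2023] is this midpoint. We now let the output layer be optimised too.

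### 3.2 The Data Indicator Condition

**Definition 5** (Drift). The *drift* of a string in the direction $(\delta,\epsilon)\in\mathbb R^2$ is given by $e_0=0$ and

$$e_t=\begin{cases}e_{t-1}+\delta+\epsilon d_{t-1}&\text{if }d_t>0,\\ \max(0,\;e_{t-1}+\delta+\epsilon d_{t-1})&\text{if $t$ is a return},\\ 0&\text{if $t$ is surplus}.\end{cases}$$

Let $S_k$ be the sum of $e_t$ over the positions of depth $k$.

**Definition 6** (Data Indicator Condition). A dataset is *adequate* if $\langle\rangle$ and $\langle\langle\rangle\rangle$ both occur as prefixes. For such a dataset, let

$$D(\delta,\epsilon)=\frac{\mathbb ES_0}{\mathbb EN_0}-\frac{\mathbb ES_1}{\mathbb EN_1}.$$

It satisfies the *DIC* if $D(\delta,\epsilon)>0$ for all $(\delta,\epsilon)\ne(0,0)$.

The drift is the first-order counting error. The DIC says that every small deviation from the CICs narrows the gap between the mean activations at depths 0 and 1. Since $D$ is continuous, piecewise linear and positively homogeneous, it suffices to test finitely many directions. Without the ReLU kink, $D$ would be linear and the DIC could never hold.

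**Theorem 7.** *For every adequate dataset and all sufficiently small $\lambda>0$, the objective has a minimiser. Moreover:*

- *If the DIC holds, the minimiser is unique and Counting. Thresholding its output at 1/2 classifies every string correctly.*
- *If $D$ takes a negative value, no minimiser is Counting.*

The proof uses three lemmas. For a string of length $n$, put $\Xi=n|\delta|+(n+A)|\epsilon|$, so that $|e_t|\le\Xi$.

**Lemma 8.** *Let $a>b$, and write $h_t=\frac{a-b}2(d_t+\tilde e_t)$. On a string with $\Xi\le1/10$, we have $|\tilde e_t|\le2\Xi$ and $|\tilde e_t-e_t|\le2\Xi^2$ for all $t$.*

*Proof.* The recurrence reads

$$d_t+\tilde e_t=\max(0,\;d_{t-1}+\chi_t+v_t),\qquad v_t=(1+\epsilon)\tilde e_{t-1}+\delta+\epsilon d_{t-1}.$$

Thus $|\tilde e_t|\le|v_t|$, and iterating gives $|v_t|\le e^{n|\epsilon|}\Xi\le2\Xi<1$. Since $d_{t-1}+\chi_t$ is an integer, $\tilde e_t$ equals $v_t$, $\max(0,v_t)$ or $0$ in the three cases of Definition 5. Each step therefore increases $|\tilde e_t-e_t|$ by at most $2|\epsilon|\Xi$. Finally, $n|\epsilon|\le\Xi$. □

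Call a dataset *$K$-adequate* if $\mathbb EM\le K$ and both prefixes in Definition 6 have probability at least $1/K$. Through Lemma 10, the symbols $O$, $o$ and $\sim$ refer to $\lambda\to0$, **uniformly over all $K$-adequate datasets** for fixed $K$.

For every network,

$$W_1^2+W_2^2+W_b^2+w^2\ \ge\ \tfrac12(a-b)^2+w^2\ \ge\ 2\sqrt2\,|s|.\tag{1}$$

For each $s>0$ and each $c$, exactly one Counting network attains equality. It has $W_b=0$ and $W_1=-W_2=w/\sqrt2$, and its objective is

$$J^0(s,c)=\ell(c)\,\mathbb EN_0+\sum_{k\ge1}\ell(-sk-c)\,\mathbb EN_k+\lambda(1+2\sqrt2\,s).$$

Let $T=\nu^{-1}\log(1/\lambda)$. Then $J^0(2T,-T)=\lambda(4\sqrt2\,T+O(1))$.

**Lemma 9.** *For small $\lambda$, every network with $J(\theta)\le J^0(2T,-T)$ has $w>0$ and $a>b$. It also has $s\sim2T$, $c\sim-T$ and $|\delta|+|\epsilon|=o(1)$.*

*Proof.* Each position in the two prefixes has loss at most $KJ(\theta)=O(\lambda T)$. Its logit therefore has the correct sign and modulus at least $T'=T-O(\log T)$. Write $h[p]$ for the activation after the prefix $p$.

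The two update maps are monotone in the same direction, so their composition is non-decreasing. Applying it to $0\le h[\langle]$ gives $h[\langle\rangle]\le h[\langle\langle\rangle]$. These prefixes have targets 0 and 1, so $w>0$.

The activations after $\langle$, $\langle\langle$ and $\langle\langle\rangle$ consequently exceed $h[\langle\rangle]\ge0$. They therefore equal $a$, $y_2=(1+U)a$ and $y_1=Uy_2+b$. In particular, $a>0$ and $U>-1$. If $U\le0$, then $Uy_1+b=(1+U)y_1-Uy_2$ lies between $y_1$ and $y_2$, and $\langle\langle\rangle\rangle$ is misclassified. Hence $U>0$.

Subtract the logit of $\langle\rangle$ from those of $\langle$ and $\langle\langle\rangle$. Since $h[\langle\rangle]=\max(0,Ua+b)$, we get

$$wa\ge2T',\qquad 2s-wUa\ge2T',\qquad wU^2a\ge2T'.$$

By (1), $s\le2T+O(1)$. The number $wUa$ is the geometric mean of $wa$ and $wU^2a$, so

$$2T'\le wUa\le2s-2T'\le(2+o(1))T.$$

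Thus $wa$, $wUa$, $wU^2a$ and $s$ are all asymptotic to $2T$. This gives $a>b$ and $\epsilon\to0$. As $wa=s(1+\delta)$, it also gives $\delta\to0$. Finally, $T'-wa\le c\le-T'$. □

The penalty bounds the five weights other than $c$, and Lemma 9 bounds $c$. This sublevel set is therefore compact, and $J$ has a minimiser. Likewise, $J^0$ has a minimiser $(s^*,c^*)$, with $s^*\sim2T$ and $c^*\sim-T$. It is unique, because $J^0$ is strictly convex on $c<0<s+c$. Let $\theta^*$ be the corresponding network.

Put $\phi_0=\ell'(c^*)$ and $\phi_k=-\ell'(-s^*k-c^*)$ for $k\ge1$. Stationarity of $J^0$ gives

$$\sum_k\phi_k\,\mathbb EN_k=0,\qquad\sum_kk\phi_k\,\mathbb EN_k=-2\sqrt2\,\lambda.\tag{2}$$

The tail of $\ell'$ gives $k|\phi_k|=o(2^{-k}|\phi_1|)$ uniformly in $k\ge2$. Also $\mathbb EN_0,\mathbb EN_1\ge1/K$. Hence $\phi_0\mathbb EN_0\sim-\phi_1\mathbb EN_1\sim2\sqrt2\lambda$, and $(1+k)|\phi_k|=O(\lambda2^{-k})$. For every direction it follows that

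$$\mathbb E\sum_t\phi_{d_t}e_t=2\sqrt2\,\lambda\,\big(D(\delta,\epsilon)+o(1)\,\mathbb E[M\Xi]\big).\tag{3}$$

**Lemma 10.** *Every minimiser of $J$ satisfies $D(\delta,\epsilon)\le o(1)\,\mathbb E[M\Xi]+O(\mathbb E[M\Xi^2])$.*

*Proof.* Let $\ell_t^*$ be the loss of $\theta^*$ at position $t$, and put

$$\tau_t=\ell_t^*+\phi_{d_t}\big((s-s^*)d_t+c-c^*\big).$$

We claim that, for a constant $L$ depending only on $K$, every position of every string satisfies

$$\ell_t\ \ge\ \tau_t+s\phi_{d_t}e_t-L\lambda s\,2^{-d_t}\Xi^2.\tag{4}$$

- If $\Xi\le1/10$, Lemmas 8 and 9 show that $z_t=s(d_t+\tilde e_t)+c$ has the correct sign, as does the logit of $\theta^*$. Convexity gives $\ell_t\ge\tau_t+s\phi_{d_t}\tilde e_t$, and Lemma 8 gives (4).
- If $\Xi>1/10$, then $\tau_t+s\phi_{d_t}e_t=O(\lambda s2^{-d_t}(1+\Xi))$, because $\ell_t^*=O(|\phi_{d_t}|)$. For large $L$, the right side of (4) is negative, while $\ell_t>0$.

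By (2), $\mathbb E\sum_t\tau_t=\mathbb E\sum_t\ell_t^*-2\sqrt2\lambda(s-s^*)$. By (1), the penalty of $\theta$ minus that of $\theta^*$ is at least $2\sqrt2\lambda(s-s^*)+2\lambda\epsilon$. Summing (4) gives

$$0\ge J(\theta)-J(\theta^*)\ge s\,\mathbb E\sum_t\phi_{d_t}e_t+2\lambda\epsilon-L\lambda s\,\mathbb E[M\Xi^2].$$

Divide by $2\sqrt2\lambda s$ and apply (3). The term in $\epsilon$ is absorbed, since $s\to\infty$ and $|\epsilon|\le2\mathbb E[M\Xi]$. □

*Proof of Theorem 7.* Existence was shown above. Under the DIC, homogeneity and continuity give $D\ge\kappa(|\delta|+|\epsilon|)$ for some $\kappa>0$. For a fixed dataset, Lemmas 9 and 10 give $D\le o(1)(|\delta|+|\epsilon|)$ at every minimiser. Thus $\delta=\epsilon=0$ once $\lambda$ is small. By (1), the minimiser is $\theta^*$. It classifies every string correctly because $c^*<0<s^*+c^*$.

For the second assertion, fix a direction $(\delta,\epsilon)$. Perturb $\theta^*$ by setting $W_b=\tau\delta W_1$ and $U=1+\tau\epsilon$. By Lemma 8, the right derivative of $J$ at $\tau=0$ is

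$$s^*\,\mathbb E\sum_t\phi_{d_t}e_t+2\lambda\epsilon.\tag{5}$$

If $D(\delta,\epsilon)<0$, then (3) makes this negative for small $\lambda$. Hence $\min J<\min J^0$. By Lemma 9 and (1), a Counting minimiser would have $J\ge\min J^0$, so there is none. □

**Corollary 11.** *Assume the DIC, and fix a sufficiently small $\lambda>0$. Every gradient flow $\dot\theta\in-\partial J(\theta)$ started close enough to $\theta^*$ reaches a Counting network in finite time. Here $\partial$ is the Clarke subdifferential.*

*Proof.* Let $\theta^\circ$ be the orthogonal projection of $\theta$ onto $\{a+b=0,\ U=1\}$, and let $\rho=\|\theta-\theta^\circ\|$. The projection preserves $s$ and $c$. By Lemma 8, $J(\theta)-J(\theta^\circ)$ equals (5) up to $o(\rho)$ as $\theta\to\theta^*$. By (3) and the DIC, it is at least $\kappa\rho$ near $\theta^*$, for some $\kappa>0$.

Near $\theta^*$, the objective is pieced together from finitely many smooth functions, one for each set of returns at which the ReLU clips. They all agree at $\theta^\circ$. The gradient $g$ of any active piece therefore satisfies

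$$g\cdot(\theta-\theta^\circ)=J(\theta)-J(\theta^\circ)+O(\rho^2)\ge\kappa\rho/2.$$

The bound passes to convex combinations, so $\dot\rho\le-\kappa/2$ while $\rho>0$. The speed is bounded, so a flow started close enough reaches $\rho=0$ before leaving the neighbourhood. □

## 4 Datasets

### 4.1 Dyck-1 Strings of One Length

For $n=2m$, let $\mathcal D_n$ be the uniform distribution on the Dyck-1 strings of length $n$. Their number is the Catalan number $C_m$. Our main result is the following.

**Theorem 12.** *There is an absolute constant $\lambda_0>0$ such that, for all $0<\lambda\le\lambda_0$:*

- *For every even $n\ge6$, the objective on $\mathcal D_n$ has a unique minimiser. It is Counting and classifies every string correctly.*
- *For $n=2$ and $n=4$, no minimiser is Counting.*

We need three further lemmas. The first is proved in Appendix A.

**Lemma 13.** *Put $Y_m=4^m/((2m+1)C_m)$. Under $\mathcal D_{2m}$:*

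1. *$\mathbb EN_0=\frac{3m}{m+2}$ and $\mathbb EN_1=\frac{4m(2m+1)}{(m+2)(m+3)}$. Their ratio $\varrho_m=\frac{3(m+3)}{4(2m+1)}$ decreases to $3/8$.*
2. *$H_m:=\mathbb E[AN_0]-\varrho_m\mathbb E[(A-1)N_1]=2m+27-\frac{24}{m+2}-15Y_m$.*
3. *$\mathbb E|A-\alpha|\ge\mu_m:=\frac{m(m-1)}{8(m+1)}Y_m$ for every real $\alpha$.*
4. *The fourth moments of $M$ and $A/n^{3/2}$ are bounded independently of $n$.*

We measure a deviation by $r_n=n|\delta|+n^{3/2}|\epsilon|$. Since $\Xi\le r_n(1+A/n^{3/2})$, item 4 gives

$$\mathbb E[M\Xi]=O(r_n),\qquad\mathbb E[M\Xi^2]=O(r_n^2).\tag{6}$$

**Lemma 14.** *There is an absolute $\kappa>0$ such that $\mathbb E[S_0-\varrho_mS_1]\ge\kappa r_n$ under $\mathcal D_n$, for all $n=2m\ge6$. In particular, $D\ge\kappa r_n/3$ and the DIC holds.*

*Proof.* Let $\omega_t$ be $1$ at depth 0, $-\varrho_m$ at depth 1, and $0$ elsewhere. Then $S_0-\varrho_mS_1=\sum_{t=0}^n\omega_te_t$. Write

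$$e_t=u_t+\sum_{i\le t}\gamma_i,\qquad u_t=t\delta+\epsilon\sum_{i<t}d_i,$$

where $\gamma_i\ge0$ is the amount added by the maximum at a return $i$, and is zero elsewhere. Put $\xi=u_n=n\delta+A\epsilon$.

*The linear part.* The mirror map $(d_t)\mapsto(d_{n-t})$ preserves $\mathcal D_n$. Adding $u_t$ for a string to $u_{n-t}$ for its mirror image gives $\xi-\epsilon d_t$. Since $\mathbb E[N_0-\varrho_mN_1]=0$,

$$2\,\mathbb E\sum_{t=0}^n\omega_tu_t=\mathbb E[\xi(1+N_0-\varrho_mN_1)]+\epsilon\varrho_m\mathbb EN_1=\mathbb E\xi+\epsilon H_m.$$

*The clipping part.* Condition on a prefix that ends in a return $i$. This fixes $\gamma_i$, and the remainder is a uniform Dyck-1 string of smaller length. As $\varrho_m$ decreases in $m$, the conditional mean of $\sum_{t\ge i}\omega_t$ is at least 1. The clipping terms therefore contribute at least $\mathbb E\sum_i\gamma_i$. This is at least $\mathbb E\max(0,-\xi)$, because $e_n\ge0$.

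Adding the two parts gives

$$\mathbb E[S_0-\varrho_mS_1]\ \ge\ \tfrac12\,\mathbb E|\xi|+\tfrac12\,\epsilon H_m.\tag{7}$$

We next show that $|H_m|<\min_\alpha\mathbb E|A-\alpha|$ for all $m\ge3$.

- For $m=3$, the five values of $A$ are $3,5,5,7,9$. The minimum is $8/5$, and $H_3=27/35$.
- For $m=4,\dots,9$, the values of $H_m$ to two decimals are $0.52, 0.32, 0.20, 0.14, 0.16, 0.25$. In this range $\mu_m\ge\mu_4>0.6$.
- For $m\ge10$, we use the bounds $\sqrt{\pi(j+1/4)}<4^j/\binom{2j}j<\sqrt{\pi(j+1/2)}$ of Kazarinoff [1956]. With $j=m+1$, they give $0.886\sqrt{m+5/4}<Y_m<0.8863\sqrt{m+3/2}$. Put $v=\sqrt{m+5/4}>3.35$. Since $\mu_m\ge(m-2)Y_m/8$,
$$\mu_m-H_m\ge0.11v^3-2v^2+12.93v-24.5.$$
The derivative of this cubic has no real root, and its value at $3.35$ is positive. Hence $H_m<\mu_m$. With $u=\sqrt{m+3/2}$, we also have $H_m\ge2u^2-13.3u+22>-1>-\mu_m$.

Moreover, $H_m=O(m)$, while $\mu_m$ has order $m^{3/2}$. So $|\epsilon H_m|\le(1-\kappa')\mathbb E|\xi|$ for an absolute $\kappa'>0$, and $n^{3/2}|\epsilon|=O(\mathbb E|\xi|)$. Also $n|\delta|\le\mathbb E|\xi|+|\epsilon|\mathbb EA=O(\mathbb E|\xi|)$. The lemma follows from (7) and $\mathbb EN_0<3$. □

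Theorem 7 now gives exact counting for each $n\ge6$. The next lemma, proved in Appendix B, removes the dependence of $\lambda_0$ on $n$.

**Lemma 15.** *Let $0<|\epsilon|\le1/2$ and $V=\sum_{t=1}^nU^{n-t}(\chi_t+\delta)$. Under $\mathcal D_n$, for every $\zeta>0$ and every integer $1\le j\le\min(n/8,1/|\epsilon|)$,*

$$\Pr(|V|\le\zeta)=O\big(j^{-1/2}+\zeta|\epsilon|^{-1}j^{-3/2}\big),$$

*with an absolute constant.*

*Proof of Theorem 12.* Let $n\ge6$. We have $C_{m-1}/C_m\ge1/4$, so by Lemma 13 the datasets $\mathcal D_n$ are $K$-adequate for one $K$. All estimates below are uniform in $n$ as $\lambda\to0$.

We claim that every minimiser has $r_n=o(1)$. For bounded $n$ this follows from Lemma 9, so assume that $n$ exceeds a large absolute constant.

By Markov's inequality, a string has total loss $O(\lambda T)$ with probability at least $7/8$. It has only one return with probability $C_{m-1}/C_m\ge1/4$. Consider a string with both properties. All its logits have the correct sign and modulus at least $(1-o(1))T$. As $c<0$, we have $h_t>0$ for $0<t<n$, and so $sV=w(Uh_{n-1}+b)$. By Lemma 9, the bound on $z_n$ gives $V\le o(1)$, and the bound on $z_{n-1}$ gives $V\ge-o(1)$. Thus $\Pr(|V|\le\zeta)\ge1/8$ for some $\zeta=o(1)$.

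If $\epsilon\ne0$, apply Lemma 15 with $j=\lfloor\min(n/8,1/|\epsilon|)\rfloor$. Its first term contributes at most $1/16$, so $|\epsilon|j^{3/2}=o(1)$. This forces $j=\lfloor n/8\rfloor$. Hence $n^{3/2}|\epsilon|=o(1)$, which also holds if $\epsilon=0$.

Summation by parts gives $V=\sum_tU^{n-t}(\delta+\epsilon d_{t-1})$, and now $U^{n-t}=1+o(1)$. By Markov's inequality, some string has both $|V|\le\zeta$ and $A=O(n^{3/2})$. Therefore $n|\delta|=o(1)$, proving the claim.

Lemmas 10 and 14 and equation (6) now give

$$\kappa r_n/3\le D(\delta,\epsilon)\le o(1)\,r_n+O(r_n^2)=o(1)\,r_n.$$

Thus $r_n=0$ for all $\lambda$ below an absolute constant. As in Theorem 7, the minimiser is $\theta^*$.

For $n=2$, slightly lowering $U$ in a Counting network leaves the loss unchanged and reduces the penalty. For $n=4$, take the direction $(1,-1)$. The drifts are $1,1,2,2$ on $\langle\rangle\langle\rangle$ and $1,1,0,0$ on $\langle\langle\rangle\rangle$, so $\mathbb ES_k=\mathbb EN_k$ for every $k$. By (2), the derivative (5) equals $-2\lambda$. We conclude as in Theorem 7. □

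### 4.2 Random Samples and Mixed Lengths

**Corollary 16.** *There are absolute positive constants $L$, $n_1$ and $p$ such that:*

- *For every even $n\ge6$, a sample of $q$ independent strings from $\mathcal D_n$ is adequate and satisfies the DIC with probability at least $1-L/q$.*
- *Every finite mixture of the $\mathcal D_n$ with weight at most $p$ on lengths below $n_1$ is adequate and satisfies the DIC.*

*Proof.* Let $Z=M(1+A/n^{3/2})$, which has bounded second moment by Lemma 13. As functions of the direction, $S_0$ and $S_1$ are $2Z$-Lipschitz in the norm $r_n$. Choose a net of small fixed mesh in $\{r_n=1\}$, with size independent of $n$.

Apply Chebyshev's inequality to $N_0$, $N_1$, $Z$, the indicators of the two prefixes, and $S_0,S_1$ at each net point. With probability $1-O(1/q)$, all their sample means are within a small fixed tolerance of their expectations. The sample is then adequate. By Lemma 14, its function $D$ is at least $\kappa/4$ on the net, and its Lipschitz constant is bounded. For a fine enough mesh, $D$ is positive on all of $\{r_n=1\}$.

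For a mixture, $\varrho=\mathbb EN_0/\mathbb EN_1\le1$ is an average of the $\varrho_m$, with weights within a factor 8 of the mixture weights. Taking $n_1$ large and $p$ small therefore makes $|\varrho-\varrho_{n/2}|$ as small as we wish for all $n\ge n_1$. By (6), $\mathbb E|S_0|+\mathbb E|S_1|=O(r_n)$ under $\mathcal D_n$. Hence the mean of $S_0-\varrho S_1$ is at least $\kappa r_n/2\ge\kappa r_{n_1}/2$ at each length $n\ge n_1$. At each shorter length it is at least $-O(r_{n_1})$. For small $p$, the average is positive. □

Theorem 7 applies to these datasets, with a bound on $\lambda$ that may depend on the dataset. The second item covers the set of all nonempty Dyck-1 strings up to any sufficiently large length.

### 4.3 Semi-Dyck-1 Strings

**Proposition 17.** *For all large $n$, the uniform distribution on semi-Dyck-1 strings of length $n$ has $D(1,0)<0$. Hence, for each such $n$ and all sufficiently small $\lambda$, no minimiser is Counting.*

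*Proof.* By induction, $P_t(k)=\binom t{\lfloor(t-k)/2\rfloor}$ strings of length $t$ end at depth $k$. The transitions between depths are symmetric, so

$$\mathbb EN_k=\sum_{t=1}^nP_t(k)P_{n-t}(k)/P_n(0).$$

We have $P_t(1)\le P_t(0)$, and $P_t(0)$ has order $2^t/\sqrt{t+1}$. Thus $\mathbb EN_1\le\mathbb EN_0=O(\sqrt n)$. In the direction $(1,0)$ the drift is non-negative, so it suffices to prove $\mathbb E[S_0-S_1]<0$.

Condition on the surplus positions. They cut the string into uniform Dyck-1 blocks, and $e_t$ is the position of $t$ within its block. By mirror symmetry, a block of length $2m$ contributes $m$ times the mean of $1+N_0-N_1$ under $\mathcal D_{2m}$. This mean tends to $-4$ by Lemma 13, so the contribution is at most $O(1)-m$. There are at most $N_0+1$ blocks, of total length at least $n-N_0$. Therefore $\mathbb E[S_0-S_1]\le O(\sqrt n)-n/2$. □

## 5 Discussion and Conclusions

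We have shown that whether a standard objective is minimised by an exact counter depends on the training strings. For Dyck-1 strings, mirror symmetry lets the output bias absorb most of the linear effect of miscounting. The ReLU kink then penalises deviations in every direction at first order, strongly enough to hold $U$ at exactly 1 against weight decay.

The five Dyck-1 strings of length six contain no surplus bracket, yet they yield a network that accepts the whole semi-Dyck-1 language. Training on all semi-Dyck-1 strings of one large length does not. Data that represent the target language more fully can therefore be worse for exact learning.

The results have limits. They concern one cell in exact arithmetic, and we have not computed $\lambda_0$. Theorem 7 leaves open datasets for which $D$ is non-negative but vanishes in some direction. Corollary 11 is local and does not cover random initialisation or a fixed step size. We have run no experiments, and have not evaluated the DIC on the datasets of El-Naggar et al. [2023]. Because the DIC can be checked before training, it offers a way to distinguish failures of the objective from failures of the optimiser.

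## A Proof of Lemma 13

We give each step of a path the weight $\sqrt z$. Let $C=\sum_mC_mz^m$, let $y=zC^2=C-1$, and let $B=(1-4z)^{-1/2}=C/(1-y)$.

### A.1 Items 1 and 2

Let $G_{ij}=G_{ji}$ be the generating function of non-negative paths from depth $i$ to depth $j$. Cutting at last passages gives $G_{0j}=Cy^{j/2}$. Removing the first step gives $G_{1j}=C^2y^{(j-1)/2}$ for $j\ge1$.

Dyck-1 strings with a marked time in $\{0,\dots,n\}$ of depth $k$ have generating function $G_{0k}^2$. Now mark a second time and weight it by its depth. Adding the two weak orders of the marks counts coinciding marks twice. Thus weighting the singly marked strings by $A+k$ gives $2\sum_jjG_{0k}G_{kj}G_{j0}$.

With $\beta_m=\binom{2m}m$, we obtain the following totals.

| Statistic | Generating function | Coefficient of $z^m$ |
|---|---|---|
| $N_0+1$ | $C^2$ | $C_{m+1}$ |
| $N_1$ | $C^2y$ | $\frac2{m+1}\binom{2m+2}{m-1}$ |
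| $A$ | $yB^2$ | $4^m-\beta_{m+1}/2$ |
| $A(N_0+1)$ | $2CyB^2$ | $4\cdot4^m-\beta_{m+2}+\beta_{m+1}$ |
| $(A+1)N_1$ | $2C^2yB^2$ | $8\cdot4^m-\beta_{m+3}+2\beta_{m+2}$ |

The first two coefficients follow from $[z^i]C^k=\frac k{2i+k}\binom{2i+k}i$. The others follow from $CB^2=(B^2-B)/(2z)$ and $zC^{k+2}=C^{k+1}-C^k$. Dividing by $C_m$ gives item 1, together with

$$\mathbb E[AN_0]=(2m+1)\Big(3Y_m-\frac{5m+6}{m+2}\Big),\qquad \mathbb E[(A+1)N_1]=8(2m+1)\Big(Y_m-\frac{2m+3}{m+3}\Big).$$

Substituting into $H_m=\mathbb E[AN_0]-\varrho_m\mathbb E[(A+1)N_1]+2\mathbb EN_0$ gives item 2.

### A.2 Item 3

Choose $0\le t\le t'\le n$ uniformly among the $(m+1)(2m+1)$ pairs, independently of the string. Let $l$ be the minimum depth on $[t,t']$. Put $p=d_t-l$, $q=d_{t'}-l$ and $j=l+p+q$.

Consider a skeleton with three pieces. The first rises from 0 to $l+p$. The second falls to $l$ and rises to $l+q$. The third falls to 0. Cutting at first and last passages shows that each marked string with these parameters arises uniquely by inserting a possibly empty Dyck-1 string at every vertex of each piece. There are $2j+3$ insertions, of total length $n-2j$.

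The generating function for given $(l,p,q)$ is therefore $z^jC^{2j+3}=C^3y^j$. It is symmetric in $l$ and $p$, so $\psi=\operatorname{sign}(l-p)$ has mean zero. Hence $\mathbb E|A-\alpha|\ge\mathbb E[A\psi]$.

The statistic $A$ is the area under the path. The skeleton has area $j^2-2pq$, and the depths of the insertion points sum to $j^2-2pq+j+l$. The insertions are exchangeable, their joint law depends only on $j$, and each has mean length $g=(n-2j)/(2j+3)$. Thus, for some function $f$,

$$\mathbb E[A\mid l,p,q]=f(j)-2pq(1+g)+gl.$$

Exchanging $l$ and $p$ gives

$$\mathbb E[A\psi]=\tfrac12\,\mathbb E\big[|l-p|\,(2q(1+g)+g)\big].$$

Weighting by $g$ replaces one factor $C$ by $2zC'=(B-1)C$. The total of $A\psi$ over marked strings therefore has generating function

$$\frac{C^3}2\sum_{l,p,q\ge0}|l-p|\big((2q+1)B-1\big)y^{l+p+q}=\frac{C^3y}{(1-y)^2(1-y^2)}\cdot\frac{B^2-1}{1-y}=\frac{4z^2}{(1-4z)^3}.$$

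Its coefficient of $z^m$ is $m(m-1)4^m/8$. Dividing by $(m+1)(2m+1)C_m$ gives $\mu_m$.

### A.3 Item 4

Takács [1991] proves that every moment of $A/n^{3/2}$ converges to a finite limit.

For $M$, consider a simple random walk from $i\ge0$. By reflection, the probability that it stays non-negative for $t$ steps and ends at $k\ge0$ is

$$\frac2\pi\int_0^\pi\cos^t\!\vartheta\,\sin((i+1)\vartheta)\sin((k+1)\vartheta)\,d\vartheta=O\Big(\frac{(i+1)(k+1)}{(t+1)^{3/2}}\Big).\tag{8}$$

The bound uses $|\sin(k\vartheta)|\le k|\sin\vartheta|$. Expand $M^4$, order the four times, and apply (8) to the five resulting segments. The probability $2^{-n}C_m$ has order $n^{-3/2}$, and $\sum_k(k+1)^22^{-k}$ converges. Hence

$$\mathbb EM^4=O\Big(n^{3/2}\sum_{t_0+\dots+t_4=n}\ \prod_{i=0}^4(t_i+1)^{-3/2}\Big).$$

One segment has length at least $n/5$, and the sums over the other four converge. So $\mathbb EM^4=O(1)$. □

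## B Proof of Lemma 15

First let $\chi$ be uniform on $\{\pm1\}^n$. Split it into a head of $n-4j$ steps, a middle of $3j$ steps and a tail of $j$ steps. Let $\mathcal E$ be the event that:

- the total sum is zero;
- the head has non-negative partial sums;
- the reversed and negated tail has non-negative partial sums.

This event contains every Dyck-1 string, and it is invariant under permutations of the middle.

For $j\le i<2j$, pair the positions $n-i$ and $n-i-2j$, which lie in the middle. Since $j|\epsilon|\le1$ and $|\epsilon|\le1/2$, their coefficients in $V$ differ by at least

$$2j|\epsilon|\min(1,U^{4j})\ge\Delta:=j|\epsilon|/128.$$

Let $Q$ be the number of pairs with unequal entries. It is binomial with parameters $j$ and $1/2$.

Condition on everything except the order within these $Q$ pairs. This determines whether $\mathcal E$ holds. The variable $V$ is then a constant plus $Q$ independently signed terms, each of modulus at least $\Delta$. By Erdős [1945], such a sum lies in a given open interval of length $2\Delta$ with probability at most $2^{-Q}\binom Q{\lfloor Q/2\rfloor}=O((Q+1)^{-1/2})$. Therefore

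$$\Pr(|V|\le\zeta,\ \mathcal E)=O(1+\zeta/\Delta)\;\mathbb E\big[\mathbf 1_{\mathcal E}(Q+1)^{-1/2}\big].$$

Let the middle have sum $R$ and the tail have sum $-k$. Given both, with the tail condition satisfied, (8) bounds the probability of a suitable head by $O((k+1+|R|)n^{-3/2})$. The tail condition has probability $O(j^{-1/2})$. By optional stopping, the product of its indicator with $k+1$ has mean 1. Thus

$$\mathbb E\big[\mathbf 1_{\mathcal E}(Q+1)^{-1/2}\big]=O(n^{-3/2})\;\mathbb E\big[(1+|R|/\sqrt j)(Q+1)^{-1/2}\big]=O(n^{-3/2}j^{-1/2}).$$

The last step is Cauchy–Schwarz, with $\mathbb ER^2=3j$ and $\mathbb E(Q+1)^{-1}\le2/j$. Dividing by the probability of a Dyck-1 string, which has order $n^{-3/2}$, proves the lemma. □
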